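# SEPARATING JUMPS FROM BOUNDED STOCHASTIC VOLATILITY WITH OPTIONS OF ONE MATURITY

Claude

*Autonomous unpublished manuscript*

This paper determines when options of a single, fixed maturity reveal the Lévy measure of an asset whose volatility is unknown and stochastic. Volatility can be any predictable process with bounded integrated variance, while the time average of the jump compensator is assumed nonrandom. For positive Lévy densities $n$ with regular tails, the law of the upward jumps is identified if and only if $\int_1^\infty x^{-3}\ln n(x)\,dx=-\infty$, and likewise for the downward jumps. Gaussian jumps are therefore identified at every maturity and exponentially tempered jumps at none. Identification requires only the far wing of the option prices, on a log-strike grid with bounded gaps and up to bounded factors. For tails of order $\exp(-\tau x^p)$, $p\ge2$, densities with Hölder smoothness $r$ and proportional observation errors, we also derive the minimax rate of estimation on compact intervals. In terms of the largest log-strike $\overline k$, it is $(\ln\overline k)^{-r(1-2/p)}$ for $p>2$ and $(\ln\ln\overline k)^{-r}$ for $p=2$.

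*MSC2020 subject classifications.* Primary 62G05, 91G20; secondary 60G51, 30H05.

*Key words and phrases.* Identification, Itô semimartingale, Lévy density, logarithmic integral, minimax rate, options, stochastic volatility.

## 1. Introduction

An option price compensates its seller both for jumps and for diffusive moves of uncertain size. To learn about jump risk from options one has to tell the two apart, preferably without a parametric model for either.

Two nonparametric routes are available. The first takes volatility to be constant and calibrates an exponential Lévy model at a fixed maturity [3, 10]. The second, due to Qin and Todorov [20], allows volatility and the jump compensator to be stochastic and lets the maturity shrink, so that they have no time to move. This leaves open whether jumps can be separated from stochastic volatility when the maturity does not shrink. One would expect not. Options of one maturity reveal a single distribution, and a volatility that reacts to the price has a whole function's worth of freedom with which to imitate a change in the jumps.

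We show that the answer depends on the tail of the jump distribution, and we locate the threshold exactly. We assume that the integrated variance is bounded by an unknown constant and that the jump compensator, averaged over the life of the option, is nonrandom. Volatility is otherwise unrestricted: it may be rough, path dependent, correlated with returns and triggered by price jumps. For a positive Lévy density $n$ with a regular tail, the upward jumps are identified if and only if
$$\int_1^\infty \frac{\ln n(x)}{x^3}\,dx=-\infty, \tag{1.1}$$
and the mirror condition governs the downward jumps. The Gaussian jumps of [19] satisfy (1.1), while the jumps of [7] and [17] do not.

On either side of the threshold a stronger statement holds. Under (1.1), two models whose call prices stay within a constant factor of each other, along an unbounded log-strike grid with bounded gaps, have the same Lévy measure on all of $(0,\infty)$, small jumps included. When (1.1) fails, an arbitrarily small fluctuation of volatility can offset a change in the Lévy density of a Lévy model with diffusion. Returns and option prices on a given equidistant grid of dates and expirations are then exactly unchanged. In the identified case we also construct an estimator and prove its rate optimality for tails of order $\exp(-\tau x^p)$, $p\geq 2$. Of the three limits taken in [20], namely shrinking maturity, shrinking strike mesh and expanding strike range, it needs only the last.

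The argument runs as follows. The option wing gives the logarithm of the $\theta$th moment of the price up to an error of order $\theta$, and bounded volatility contributes at most a multiple of $\theta^2$ to it. A jump of size $x$ contributes $e^{\theta x}$. Two competing Lévy measures thus differ by a signed measure whose Laplace transform grows subexponentially on the real axis. From it we build a bounded holomorphic function on a quadrant that decays along one edge as fast as the jump tail. The harmonic measure of a quadrant has density of order $x^{-3}$, which explains (1.1). If the integral converges, such a function exists, and we turn it into a volatility process.

The results have clear limits. They do not cover unbounded volatility, such as square-root variance processes, and they allow only special forms of random intensity for the large jumps. The optimal rates are also very slow. For practice, therefore, they support the use of short maturities.

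Our results connect with three lines of research. First, estimation in exponential Lévy models at a fixed maturity is studied in [3, 10, 22, 25], and identification from power payoffs in [6]. There the return is infinitely divisible, so identification follows from the Lévy–Khintchine formula. With stochastic volatility, the methods of [2, 9, 20, 23, 24] use short maturities. We know of no earlier identification criterion at a fixed maturity with unspecified volatility. Second, [4, 18] relate option wings to the tail of the return. Ibragimov [14] shows that, under an analyticity condition, an infinitely divisible law is determined within that class by its exact nonzero values on a half-line. Our laws need not be infinitely divisible, and their tails are known only up to bounded factors. Third, we adapt classical tools. The Gaussian threshold is related to Hardy's uncertainty principle [13], and logarithmic integrals and outer functions are used as in Krein's work on the moment problem; see [16]. Absorbing a change in the forward equation into a local volatility goes back to Dupire [11] and, in the presence of jumps, to [1, 5].

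Sections 2 and 3 introduce the model and the assumptions. Section 4 contains the identification results and Section 5 the estimator and its optimality. Concluding comments are in Section 6 and all proofs in Section 7.

## 2. Setup and notation

Interest rates and dividends are zero. By a *model* we mean a positive martingale $S=e^X$ with $S_0=1$, on some filtered space with risk-neutral probability $\mathbb Q$, such that
$$\frac{dS_t}{S_{t-}}=\sigma_t\,dW_t+\int_{\mathbb R}(e^x-1)\big(\mu(dt,dx)-\nu_t(dx)\,dt\big). \tag{2.1}$$
Here $W$ is a Brownian motion, $\sigma$ is predictable and $\mu$ is the jump measure of $X$, with compensator $\nu_t(dx)\,dt$. Jumps may have infinite variation. The *Lévy model* $(\sigma,\nu)$ is the case $\sigma_t\equiv\sigma$, $\nu_t\equiv\nu$.

The maturity $T>0$ is fixed throughout. The out-of-the-money option with log-strike $k$ has price
$$O_T(k)=\begin{cases}\mathbb E^{\mathbb Q}(e^k-S_T)^+,&k<0,\\ \mathbb E^{\mathbb Q}(S_T-e^k)^+,&k\ge0.\end{cases} \tag{2.2}$$

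Puts reduce to calls by a change of numeraire. Under $S_T\cdot\mathbb Q$, the process $1/S$ is again a model on $[0,T]$, which we call the *dual* model. It has the same $\sigma_t^2$, and its compensator is the image of $e^x\nu_t(dx)$ under $x\mapsto-x$. Its call price at $k>0$ is $e^kO_T(-k)$.

For estimation, we observe calls with log-strikes $k_1<\dots<k_N\equiv\overline k$ and gaps $\Delta_i=k_{i+1}-k_i$. As in [20], the errors scale with the price:
$$\widehat O_T(k_i)=O_T(k_i)\,\xi_i,\qquad i=1,\dots,N. \tag{2.3}$$
Expectation over the errors is denoted by $\mathbb E$.

## 3. Assumptions

The first three assumptions concern the model and the last two the data.

**A1.** *There are constants $A<\infty$ and $b\ge0$ such that, almost surely,*
$$\int_0^T\Big(\sigma_t^2+\int_{|x|\le b}x^2\,\nu_t(dx)\Big)dt\le A .$$

**A2.** *There is a nonrandom measure $\nu$ on $\{|x|>b\}$ such that, almost surely, $T^{-1}\int_0^T\nu_t\,dt=\nu$ on this set.*

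**A3.** *There is a convex nondecreasing function $w:[0,\infty)\to[0,\infty)$ with $w(0)=0$ such that*
$$\int_{x>1}e^{w(x)}\,\nu(dx)<\infty\qquad\text{and}\qquad\int_1^\infty\frac{w(x)}{x^3}\,dx=\infty .$$

**A4.** *The log-strikes are nonrandom, $k_1=0$ and $\Delta_i\le\overline\Delta$ for a fixed constant $\overline\Delta$.*

**A5.** *The errors are positive and $\mathbb E(\xi_i+\xi_i^{-1})\le\Xi$ for a fixed constant $\Xi$.*

We call $\nu$ the Lévy measure of the model. The main case is $b=0$. Taking $b>0$ allows the jumps smaller than $b$ to have a random compensator, subject only to A1.

Some restriction on volatility is unavoidable. Every law on $(0,\infty)$ with mean one is the law of some $f(W_T)$, and $\mathbb E^{\mathbb Q}(f(W_T)\mid\mathcal F_t)$ is a model without jumps.

Assumption A2 holds for Lévy jumps and for deterministic time variation, and it is partly relaxed in Corollary 2. Assumption A3 holds for bounded jumps and for jumps with Gaussian tails, and it requires neither a density nor smoothness. In A4 the mesh need not shrink. Under A5 the errors may be biased and arbitrarily dependent.

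## 4. Identification of the Lévy measure

We start with the positive result. The tail condition is imposed on only one of the two models.

**THEOREM 1.** *Let two models satisfy A1–A2 with the same $b$, with Lévy measures $\nu,\nu'$ and option prices $O_T,O_T'$. Suppose that $\nu$ satisfies A3 and that, for some $C<\infty$,*
$$C^{-1}O_T(k_i)\le O'_T(k_i)\le C\,O_T(k_i) \tag{4.1}$$
*along an increasing sequence $k_i\to\infty$ with bounded gaps. Then $\nu=\nu'$ on $(b,\infty)$.*

*If instead the reflection of $\nu$ satisfies A3 and (4.1) holds along a decreasing sequence $k_i\to-\infty$ with bounded gaps, then $\nu=\nu'$ on $(-\infty,-b)$.*

**REMARK 4.1.** Let $b=0$ and let both tails satisfy A3. The option prices determine the law of $X_T$, and
$$-2\,\mathbb E^{\mathbb Q}X_T=\mathbb E^{\mathbb Q}\int_0^T\sigma_t^2\,dt+2T\int(e^x-1-x)\,\nu(dx).$$
Hence they also determine the diffusive and the jump part of the expected quadratic variation separately.

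The next theorem shows that the divergence condition in A3 cannot be weakened.

**THEOREM 2.** *Let $\nu$ be a Lévy measure with $\int_{x>1}e^x\nu(dx)<\infty$. Suppose that $\nu(dx)\ge e^{-w(x)}dx$ on $(0,\infty)$ for a nondecreasing function $w:[0,\infty)\to[0,\infty)$ with*
$$\int_1^\infty\frac{w(x)}{x^3}\,dx<\infty .$$
*Then for all $\sigma,T,\varepsilon>0$ there is a model with the following properties.*

(i) *$|\sigma_t^2-\sigma^2|\le\varepsilon$ and $\nu_t\equiv\nu'$, where $\nu'$ is nonrandom and $\nu'-\nu$ has a density that vanishes on $(-\infty,0)$ and is nonzero almost everywhere on $(0,\infty)$.*

(ii) *For each integer $j\ge0$, the conditional law of $(S_{iT}/S_{jT})_{i>j}$ given $\mathcal F_{jT}$ is the same as in the Lévy model $(\sigma,\nu)$.*

*The statement also holds with the two half-lines interchanged, with $w(|x|)$ in place of $w(x)$.*

If $T$ is one day, the two models thus agree on the law of daily returns and on all closing prices of options with daily expirations.

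Call $\nu$ *identifiable* on a half-line if the following holds: whenever two models satisfy A1–A2 with $b=0$, have the same function $O_T$, and one of them has Lévy measure $\nu$, their Lévy measures agree on that half-line.

**COROLLARY 1.** *Let $\nu$ be a Lévy measure with $\int_{x>1}e^x\nu(dx)<\infty$. Suppose that on $(0,\infty)$ it has a density $n$ which is bounded away from zero on bounded sets, and that $x^{-1}\ln n(x)$ is monotone for large $x$. Then $\nu$ is identifiable on $(0,\infty)$ if and only if (1.1) holds. The mirror statement holds on $(-\infty,0)$.*

The criterion does not involve $T$. As an example near the boundary, $n(x)=\exp(-x^2/\ln^\gamma(e+x))$ is identifiable exactly when $\gamma\le1$.

The estimates in [20] suggest that jump risk moves mainly in level while its shape is stable. Some random changes in level can be accommodated.

**COROLLARY 2.** *Let $\mathcal F_0$ be arbitrary, with prices still given by the unconditional expectations (2.2). In each model, replace A2 by the requirement that $T^{-1}\int_0^T\nu_t\,dt=\Lambda\nu$ on $\{|x|>b\}$. Here $\nu$ is nonrandom, $\Lambda\in[0,1]$ is $\mathcal F_0$-measurable, and $\mathbb Q(\Lambda>1-\epsilon)\ge c\epsilon^{j}$ for all $\epsilon\in(0,1]$ and some $c,j>0$. Then Theorem 1 remains true, provided A3 holds with $w(x)=\tau x^2$ for some $\tau>0$.*

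This covers $\nu_t=\lambda_t\nu$, where $\lambda$ is an irreducible finite Markov chain with largest value one, independent of the noise driving the price. One simply includes the path of $\lambda$ in $\mathcal F_0$. The states and transition rates of the chain need not be known.

## 5. Nonparametric Lévy density recovery

We treat upward jumps; puts give the corresponding result for the dual model. Fix $p\ge2$ and $\tau,r,A>0$. Fix also nondegenerate compact intervals $J,J'\subset(0,\infty)$, with $J$ in the interior of $J'$. Let $\mathcal N$ be the set of Lévy measures with
$$\int_{x\le1}(x^2\wedge1)\,\nu(dx)+\int_{x>1}e^{\tau x^p}\nu(dx)\le A$$
that have a density $n$ on $J'$ with Hölder norm $\|n\|_{C^r(J')}\le A$. Let $\mathcal P$ be the class of models satisfying A1–A2 with this $A$, with $b=0$ and with $\nu\in\mathcal N$.

Motivated by the spanning formula of [8] for power payoffs, we form the portfolios
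$$\widehat M(\theta)=1+\sum_{i<N}e^{(\theta-1)k_i}\,\widehat O_T(k_i)\,\Delta_i . \tag{5.1}$$
Choose $a>0$ with $2a<\min J'$, and define $\Theta$ by $\sup_{x\ge0}(\Theta x-\tau x^p)=\frac12\ln\overline k$. For $\nu'\in\mathcal N$ set
$$\mathcal R(\nu')=\int_2^\Theta\Big|\ln\widehat M(\theta)-T\int_{x>a}e^{\theta x}\nu'(dx)\Big|\,e^{-2a\theta}\,d\theta . \tag{5.2}$$
The estimator $\hat n$ is the density on $J'$ of any $\hat\nu\in\mathcal N$ with $\mathcal R(\hat\nu)\le\inf_{\mathcal N}\mathcal R+1$. Since $C[2,\Theta]$ is separable, $\hat\nu$ can be selected measurably from a countable set. No estimate of volatility is used.

Define
$$\Gamma(\overline k)=\begin{cases}(\ln\overline k)^{1-2/p},&p>2,\\ \ln\ln\overline k,&p=2.\end{cases}$$

**THEOREM 3.** *Suppose A4 holds. There are constants $C,c>0$ such that the following statements hold for all sufficiently large $\overline k$.*

(i) *Under A5,*
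$$\sup_{\mathcal P}\ \mathbb E\sup_{x\in J}|\hat n(x)-n(x)|\le C\,\Gamma(\overline k)^{-r}.$$

(ii) *If $N\le e^{\overline k}$ and the $\xi_i$ are i.i.d. with a fixed nondegenerate lognormal law of mean one, then every estimator $\tilde n$ satisfies*
$$\sup_{\mathcal P}\ \mathbb E\sup_{x\in J}|\tilde n(x)-n(x)|\ge c\,\Gamma(\overline k)^{-r}.$$

The criterion (5.2) need not tend to zero at the true $\nu$, since neither volatility nor the errors are averaged out. Consistency follows from its boundedness alone, as $\Theta$ grows. The effective bandwidth is $1/\Gamma(\overline k)$, and $\Gamma(\overline k)$ is of the order of the absolute value of the integral (1.1) for $n(x)=e^{-\tau x^p}$, truncated at $(\ln\overline k)^{1/p}$. Thus the integral that decides identification also gives the rate.

The lower bound is caused by stochastic volatility rather than by noise. Its proof exhibits two models whose Lévy densities differ by $c\,\Gamma(\overline k)^{-r}$, while their log call prices differ by at most $e^{-\overline k^3/3}$ on all of $[0,\overline k]$.

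## 6. Conclusion

With bounded integrated variance and a nonrandom jump compensator, the logarithmic integral (1.1) decides, for regular Lévy densities, whether one maturity separates jumps from volatility. For Gaussian and lighter tails the separation is exact, although the information lies far in the wings. For exponential tails it fails even with noiseless prices and almost constant volatility. In that case a shrinking maturity, or some further restriction on the model, is needed for identification itself.

## 7. Proofs

Below, $C$ and $c$ are positive constants whose values may change. In the proof of Theorem 3 they depend neither on $\overline k$ nor on the model in $\mathcal P$.

### 7.1. Decompositions and notation

For $a>b$, put
$$M(\theta)=\mathbb E^{\mathbb Q}S_T^\theta,\qquad m(\theta)=\int_{x>a}e^{\theta x}\nu(dx).$$
Let $M_N$ be the expression (5.1) with $O_T$ in place of $\widehat O_T$, where $N=\infty$ is allowed. Primes on $M$ and $m$ refer to a second model.

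For a convex nondecreasing $w$ with $w(0)=0$ and $w(x)/x\to\infty$, and for $\Theta\in(0,\infty]$, set
$$w^*(\theta)=\sup_{x\ge0}\big(\theta x-w(x)\big),\qquad w_\Theta(x)=\sup_{0\le\theta<\Theta}\big(\theta x-w^*(\theta)\big),\qquad I(\Theta)=\int_1^\infty\frac{w_\Theta(x)}{x^3}\,dx .$$
Both $w^*$ and $w_\Theta$ are nonnegative and nondecreasing, and $w_\infty=w$. For a finite real measure $\rho$ on $(0,\infty)$, or for its density, write $\mathcal L\rho(z)=\int e^{zy}\rho(dy)$. The positive results rest on the function
$$D(z)=\int_0^\Theta e^{-\theta z}\mathcal L\rho(\theta)\,d\theta-\int\frac{\rho(dy)}{z-y},\qquad \Im z>0 . \tag{7.1}$$

For the negative results, fix $\sigma>0$ and a function $n_0\ge0$ on $(0,\infty)$ with
$$n_0(y)\le Ce^{-y^{3/2}},\qquad\inf_{[1,2]}n_0>0. \tag{7.2}$$
Given a function $g$ with $|g|\le n_0/2$, define
$$G(y)=1_{\{y\ge0\}}\int_y^\infty(e^{x-y}-1)g(x)\,dx .$$
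Then $G''+G'=g$ almost everywhere on $(0,\infty)$.

Let $e^Y$ be the model with constant volatility $\sigma$ whose Lévy density is $n_0+g$ on $[0,T/2)$ and $n_0-g$ on $[T/2,T]$. Let $q_t$ be the density of $Y_t$. The two perturbations cancel, so $q_T$ is the density of $X_T$ in the Lévy model $(\sigma,n_0)$. Put
$$x_\Theta=\frac T4\int_0^\infty ye^{\Theta y}n_0(y)\,dy,\qquad x_\infty=\infty .$$

Finally, let $v\ge0$ be a Borel function on $(0,\infty)$, bounded on bounded sets, with $\int_1^\infty v(y)y^{-3}dy<\infty$. Define
$$H_v(z)=\exp\Big(\frac{4i}{\pi}\int_0^\infty\frac{z^2y}{y^4-z^4}\,v(y)\,dy\Big),\qquad\Re z>0,\ \Im z>0 . \tag{7.3}$$
The same symbol denotes its boundary values.

### 7.2. Proof of Theorem 1

Assumptions A1–A2 pass to the dual model, and the dual Lévy measure satisfies A3 if the reflection of $\nu$ does. It is therefore enough to treat calls, and we may assume $k_1\ge0$.

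Fix $b<a<\alpha$. Convexity and A3 imply $w(x)/x\to\infty$ and $m(\theta)\le Ce^{w^*(\theta)}$. By Lemma 1, $M(\theta)$ is finite for all $\theta\ge2$. Lemma 2 with $N=\infty$ and (4.1) show that $M'(\theta)$ is finite too, and that $|\ln M(\theta)-\ln M'(\theta)|\le C\theta$. Applying Lemma 1 to both models, we get
$$|m(\theta)-m'(\theta)|\le C\theta^2e^{a\theta},\qquad\theta\ge2 . \tag{7.4}$$

Let $\rho$ be the restriction of $\nu'-\nu$ to $(a,\infty)$. By (7.4), $\int_0^\infty|\mathcal L\rho(\theta)|e^{-\alpha\theta}d\theta<\infty$. Since $\alpha\theta\le w(\alpha)+w^*(\theta)$, (7.4) also gives
$$\int e^{\theta y}|\rho|(dy)\le m(\theta)+m'(\theta)\le Ce^{w^*(\theta)},\qquad\theta\ge0 .$$
Thus Lemma 3 applies with $\Theta=\infty$. By A3 we have $I(\infty)=\infty$, and hence $D(z)=0$ whenever $\Re z>\alpha$ and $\Im z>0$.

The first term in (7.1) is holomorphic on $\{\Re z>\alpha\}$ and real on the real axis. Consequently $\Im\int(x+i\epsilon-y)^{-1}\rho(dy)\to0$ as $\epsilon\downarrow0$, locally uniformly in $x>\alpha$. By the Stieltjes inversion formula, $\rho$ vanishes on $(\alpha,\infty)$. Letting $a$ and $\alpha$ decrease to $b$ completes the proof. □

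### 7.3. Proof of Theorem 2

Take $v(y)=w(y)+y^{3/2}$ and $n_0=e^{-v}$. Then (7.2) holds and $\nu\ge n_0(y)\,dy$. By Lemma 4, $|H_v|=n_0$ almost everywhere on $(0,\infty)$. Letting $R\to\infty$ in (7.9) shows that $\mathcal LH_v$ is bounded on the strip $|\Im z|\le1$. The same is true of $\mathcal L\overline{H_v}(z)=\overline{\mathcal LH_v(\bar z)}$.

The sets $\{y:\Re(e^{i\omega}H_v(y))=0\}$, $\omega\in[0,\pi)$, are disjoint up to null sets, so one of them is null. For that $\omega$, put
$$g=\delta\,\Re(e^{i\omega}H_v).$$
For small $\delta>0$, Lemma 5 with $\Theta=\infty$ gives $|G*q_t|\le C\delta q_t$ on $\mathbb R$ for all $t\in[T/2,T]$.

Choose $\delta$ so that $4C\delta\le\varepsilon\wedge(\sigma^2/2)$, and apply Lemma 6 with $\chi=0$. We obtain a model on $[0,T]$ with $|\sigma_t^2-\sigma^2|\le\varepsilon$ and Lévy density $n_0+g$, whose terminal law is that of the Lévy model $(\sigma,n_0)$.

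Multiply this price by an independent Lévy model $(0,\nu-n_0\,dy)$. The product has compensator $\nu'=\nu+g\,dy$, and its terminal law is that of the Lévy model $(\sigma,\nu)$. Concatenating independent copies on the intervals $[jT,(j+1)T]$ gives (i) and (ii).

For the negative half-line, the dual Lévy measure satisfies the hypothesis with $w(y)+y$. We carry out the construction on $[0,T]$ for that measure, pass to the dual model, and concatenate. □

### 7.4. Proofs of the corollaries

For Corollary 1, put $U=-\ln n$. If $U(x)/x$ is eventually nonincreasing, then $U(x)\le C(1+x)$ on $(0,\infty)$. In this case (1.1) fails and Theorem 2 applies.

Otherwise, since $n$ is integrable at infinity, $U(x)/x$ is positive and nondecreasing on some interval $[x_0,\infty)$. If (1.1) fails, Theorem 2 applies with $w(x)=C+U(x\vee x_0)$. If (1.1) holds, put
$$w(x)=\int_{x_0}^{x\vee x_0}\frac{U(s)}{2s}\,ds .$$
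This function is convex, and $U(x/2)/2\le w(x)\le U(x)/2$ for $x\ge2x_0$. Since also $U(x)\ge cx$ for $x\geq x_0$, A3 holds and Theorem 1 applies. The negative half-line is treated in the same way.

For Corollary 2, condition on $\mathcal F_0$ in the proof of Lemma 1. The equivalence there is unchanged, and the bound becomes
$$\big|\ln M(\theta)-\ln\mathbb E^{\mathbb Q}e^{T\Lambda m(\theta)}\big|\le C\theta^2e^{a\theta}.$$
Taking $\epsilon=1/(1+Tm)$ in the assumption on $\Lambda$ gives
$$Tm-C-j\ln(1+Tm)\le\ln\mathbb E^{\mathbb Q}e^{T\Lambda m}\le Tm .$$
For the first model, $\ln(1+Tm(\theta))\le C\theta^2$. For the second, the lower bound and $\ln M'\le\ln M+C\theta$ imply $\ln(1+Tm'(\theta))\le C\theta^2$ as well. Hence (7.4) holds, and the rest of Section 7.2 applies. The law of $\Lambda$ is unchanged in the dual model, which settles the case of puts. □

### 7.5. Proof of Theorem 3

Write $\Gamma=\Gamma(\overline k)$.

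*Upper bound.* Take $w(x)=\tau x^p$, so that $w^*(\theta)=c\,\theta^{p/(p-1)}$ and $\Theta\asymp(\ln\overline k)^{1-1/p}$. We have $w_\Theta(x)=w(x)$ whenever $\tau px^{p-1}\le\Theta$, that is, for $x\le c(\ln\overline k)^{1/p}$. Hence $I(\Theta)\ge c\,\Gamma$.

By Lemma 1, $\ln M(\theta+1)\le\overline k^{\,1/2+o(1)}\le\overline k$ for $2\le\theta\le\Theta$. Lemma 2 then gives $|\ln M_N(\theta)-\ln M(\theta)|\le C\theta$.

The ratio $\widehat M/M_N$ is a convex combination of $1$ and the $\xi_i$. The function $y+y^{-1}$ is convex and dominates $|\ln y|$, so $\mathbb E|\ln\widehat M-\ln M_N|\le\Xi$. Using Lemma 1 once more, we conclude that $\mathbb E\,\mathcal R(\nu)\le C$.

Let $\rho$ be the restriction of $\hat\nu-\nu$ to $(a,\infty)$. It has density $g=\hat n-n$ on $J'$. By the definition of $\hat\nu$,
$$T\int_2^\Theta|\mathcal L\rho(\theta)|e^{-2a\theta}d\theta\le2\mathcal R(\nu)+1 .$$
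Thus Lemma 3 applies with $\alpha=2a$ and $B=C(1+\mathcal R(\nu))$, and $\mathbb EB\le C$.

Choose $d>0$ with $[x-2d,x+2d]\subset J'$ for all $x\in J$, and $\eta>0$ with $2\eta+4\eta^2\le d^2/2$. Fix $x\in J$ and consider the rectangle
$$|\Re z-x|\le d,\qquad 0\le\Im z\le2\eta .$$
Since $g$ is Hölder continuous on $J'$, the Plemelj formula shows that $D$ extends continuously to this rectangle, with $|D|\le CB$ there and $\Im D=\pi g$ on the bottom side. On the top side, Lemma 3 gives $|D|\le CBe^{-c_1\Gamma}$ for some $c_1>0$. Put $\lambda=c_1\Gamma/d^2$.

Let $K$ be the inverse Fourier transform of an even, real, smooth function supported in $[-1,1]$ and equal to one near zero. Then $K$ is a real Schwartz function with integral one and vanishing higher moments. It is also entire, with $|K(z)|\le Ce^{|\Im z|}$. Set
$$h(z)=\lambda K\big(\lambda(z-x)\big)e^{-\lambda(z-x)^2}.$$
We have $|h|\le C\lambda e^{\lambda d^2/2}$ on the top side and $|h|\le C\lambda e^{-\lambda d^2/2}$ on the vertical sides. Cauchy's theorem for $Dh$ yields
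$$\Big|\int_{x-d}^{x+d}g(y)h(y)\,dy\Big|\le CB\lambda e^{-\lambda d^2/2}. \tag{7.5}$$

On the other hand,
$$\int(y-x)^jh(y)\,dy=\lambda^{-j}\int t^jK(t)e^{-t^2/\lambda}dt .$$
Taylor expansion of the exponential shows that this equals $1_{\{j=0\}}+O(\lambda^{-l})$ for every $l$. Moreover $\int|y-x|^r|h(y)|\,dy\le C\lambda^{-r}$, and the region $|y-x|>d$ contributes exponentially little to these integrals. Expanding $g$ around $x$, we find that the integral in (7.5) equals $g(x)+O(\lambda^{-r})$. Therefore
$$\sup_J|g|\le C\lambda^{-r}+CB\lambda e^{-\lambda d^2/2},$$
and taking expectations proves (i).

*Lower bound.* Let $\sigma^2=A/(2T)$ and $n_0(y)=c_0e^{-2\tau y^p}$ for $y>0$. Here $c_0$ is so small that $n_0$ satisfies the constraints defining $\mathcal N$ with $A/2$ in place of $A$. The first of our two models is the Lévy model $(\sigma,n_0)$, with prices $O_T^0$.

*Step 1: the perturbation.* Let $x_1=\max J'$ and $R=C_2(\ln\overline k)^{1/p}$, with $C_2$ fixed below. Put
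$$v(y)=2\tau y^p\,1_{\{2x_1\le y\le2R\}},\qquad g=\delta\,\Re H_v\,1_{(0,R)},\qquad\delta=c_2\Gamma^{-r}.$$
Then $\int v(y)y^{-3}dy\asymp\Gamma$, and $|g|\le C\delta n_0$ by Lemma 4.

On $J'$, formula (7.3) gives $g=\delta\cos\Phi$, where
$$\Phi(x)=\frac4\pi\int\frac{x^2y}{y^4-x^4}\,v(y)\,dy .$$
Since $y\ge2x$ on the support of $v$, differentiation shows that $\Phi'\asymp\Gamma$ and $|\Phi^{(j)}|\le C(j)\Gamma$ on $J'$. Hence $\|g\|_{C^r(J')}\le Cc_2$, and $\sup_J|g|=\delta$ for large $\overline k$. For small $c_2$ we therefore have $n_0+g\in\mathcal N$.

Now let $\Theta=c_3R^{p-1}$ with $c_3$ small. By (7.9), $|\mathcal Lg|\le C\delta$ on $\{0\le\Re z\le\Theta,\ |\Im z|\le1\}$. Restricting the integral that defines $x_\Theta$ to $[c_4R,c_4R+1]$, with $c_4$ small, gives $x_\Theta\ge\exp(cR^p)$. We fix $C_2$ so that $x_\Theta\ge\overline k^4$. Lemma 5 then gives, for large $\overline k$,
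$$|G*q_t(x)|\le C\delta\,q_t(x),\qquad x\le\overline k^3+1,\quad t\in[T/2,T]. \tag{7.6}$$

*Step 2: the second model.* Let $\chi$ be a translate of a fixed smooth function with values in $[0,1]$, equal to zero on $(-\infty,\overline k^3]$ and to one on $[\overline k^3+1,\infty)$. Since $(y+s)^p\ge y^p+s^p$, we have $|G|+|G'|\le C\delta n_0$ on $(0,\infty)$. The function $g_\chi$ of Lemma 6 thus satisfies
$$|g_\chi(x,y)|\le C\delta\,n_0(y)\,1_{\{x+y>\overline k^3\}}. \tag{7.7}$$
By (7.6), (7.7) and $\delta\to0$, Lemma 6 applies for large $\overline k$. It provides a model $e^{\widetilde Y}$ with option prices $O_T^0$ and jump kernel $\gamma_t(y)=\gamma(t,\widetilde Y_{t-},y)$.

This kernel is random, so we correct the jumps on an extension of the probability space. Keep a jump of size $y$ with probability $1\wedge((n_0+g)(y)/\gamma_t(y))$, and add new jumps with intensity $(n_0+g-\gamma_t)^+$. The corrected jump measure has compensator $(n_0+g)(y)\,dy\,dt$. Define $S$ by (2.1) with this jump measure and with the same $\sigma_t$ and $W$ as for $\widetilde Y$. This model belongs to $\mathcal P$. Denote its prices by $O^1_T$.

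*Step 3: comparison.* Integration by parts gives $\int(e^y-1)g_\chi(x,y)\,dy=G(0)\chi(x)$. So the compensating drifts of the two processes agree as long as $\widetilde Y\le\overline k^3$. It follows that $S_T=e^{\widetilde Y_T}$ unless $\widetilde Y$ exceeds $\overline k^3$ or a correction is made.

The first event has probability at most $e^{-\overline k^3}$, by Doob's inequality. By (7.7), the expected number of corrections is at most
$$C\,\mathbb E^{\mathbb Q}\int_0^T\!\!\int e^{\widetilde Y_t+y-\overline k^3}n_0(y)\,dy\,dt\le Ce^{-\overline k^3}.$$
Both prices have bounded second moments, by the argument in the proof of Lemma 1. The Cauchy–Schwarz inequality now gives $|O^1_T-O^0_T|\le Ce^{-\overline k^3/2}$.

Considering only the event of no jumps, we get $O_T^0(k)\ge e^{-C\overline k^2}$ on $[0,\overline k]$. Hence $|\ln(O^1_T/O^0_T)|\le e^{-\overline k^3/3}$ on $[0,\overline k]$ for large $\overline k$. The Kullback–Leibler divergence between the two laws of the data is then at most $CNe^{-2\overline k^3/3}$, which tends to zero. The two Lévy densities are at distance $\delta$ on $J$, so the two-point bound ([26], Chapter 2) proves (ii). □

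### 7.6. Auxiliary results

**LEMMA 1.** *Suppose A1–A2 hold and $a>b$. Then $M(\theta)<\infty$ for all $\theta\ge2$ if and only if $m(\theta)<\infty$ for all $\theta\ge2$. In that case*
$$|\ln M(\theta)-Tm(\theta)|\le C\theta^2e^{a\theta},\qquad\theta\ge2,$$
*where $C$ depends only on $a$, $T$, $A$ and a bound for $\int(x^2\wedge1)\,\nu(dx)+\int_{x>1}e^x\nu(dx)$.*

**PROOF.** The last two integrals are finite because (2.1) is well defined.

Suppose $M(\theta)<\infty$. The Doob and Burkholder–Davis–Gundy inequalities give
$$\mathbb E^{\mathbb Q}\int_0^TS_{t-}^\theta\int|e^x-1|^\theta\nu_t(dx)\,dt=\mathbb E^{\mathbb Q}\sum_{t\le T}|\Delta S_t|^\theta\le\mathbb E^{\mathbb Q}[S]_T^{\theta/2}<\infty .$$
Since $\inf_{t\le T}S_{t-}>0$ almost surely, A2 implies $m(\theta)<\infty$.

Conversely, suppose $m$ is finite everywhere. Put $\psi(x)=e^{\theta x}-1-\theta(e^x-1)$ and
$$\Psi_t=\int_0^t\Big(\tfrac12\theta(\theta-1)\sigma_s^2+\int\psi\,d\nu_s\Big)ds .$$
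By Itô's formula, $Z=S^\theta e^{-\Psi}$ is the stochastic exponential of a local martingale $L$ with
$$\langle L\rangle_T=\int_0^T\Big(\theta^2\sigma_t^2+\int(e^{\theta x}-1)^2\nu_t(dx)\Big)dt .$$
This is bounded by a constant. The process $Z^2e^{-\langle L\rangle}$ is a nonnegative local martingale, so $Z$ is bounded in $L^2$ over stopping times up to $T$. Hence $Z$ is a martingale and $\mathbb E^{\mathbb Q}Z_T=1$.

We have $0\le\psi\le\theta^2e^{a\theta}x^2$ for $|x|\le a$, and $0\le\psi\le\theta$ for $x<-a$. For $x>a$ we have $|\psi-e^{\theta x}|\le\theta e^x$. By A1–A2, it follows that $|\Psi_T-Tm(\theta)|\le C\theta^2e^{a\theta}$ almost surely. Since $M(\theta)=\mathbb E^{\mathbb Q}(Z_Te^{\Psi_T})$, the claim follows. □

**LEMMA 2.** *Let $\theta\ge2$, $k_1\ge0$ and $\Delta_i\le\overline\Delta$. Suppose either that $N=\infty$ and $k_i\to\infty$, or that $N<\infty$ and $M(\theta+1)\le e^{k_N}$. Then, with infinite values allowed,*
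$$M_N(\theta)\le2e^{\overline\Delta}M(\theta),\qquad M(\theta)\le3\theta^2e^{\theta(k_1+\overline\Delta)}M_N(\theta).$$

**PROOF.** We have
$$e^{(\theta-1)k_i}(S_T-e^{k_i})^+\le S_T^{\theta-1}e^{k_i}1_{\{k_i<X_T\}},\qquad\sum_{k_i<X_T}e^{k_i}\Delta_i\le e^{\overline\Delta}S_T .$$
Together with $M(\theta)\ge1$, this gives the first inequality.

For the second, use
$$M(\theta)=\theta(\theta-1)\int_{\mathbb R} e^{(\theta-1)k}\,\mathbb E^{\mathbb Q}(S_T-e^k)^+dk .$$
The range $k<k_1$ contributes at most $e^{\theta k_1}$ to the integral. Call prices decrease in $k$, so the range covered by the grid contributes at most $e^{\theta\overline\Delta}M_N(\theta)$. If $N<\infty$, the inequality $(S_T-e^k)^+\le S_T^{\theta+1}e^{-\theta k}$ bounds the remaining part by $M(\theta+1)e^{-k_N}\le1$. □

**LEMMA 3.** *Let $w$, $\rho$ and $\Theta\le\infty$ be as in Section 7.1. Suppose that, for some $\alpha,B>0$,*
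$$\int e^{\theta y}|\rho|(dy)\le Be^{w^*(\theta)}\quad(\theta\ge0),\qquad\int_0^\Theta|\mathcal L\rho(\theta)|e^{-\alpha\theta}d\theta\le B .$$
*Then for all $\eta>0$ and all $\zeta=s+it$ with $s,t>0$,*
$$|D(\alpha+i\eta+\zeta)|\le B\big(e^{w(\alpha)}+\eta^{-1}\big)\exp\Big(-\frac{st\,I(\Theta)}{(1+|\zeta|^2)^2}\Big).$$

**PROOF.** Let $\Re z\ge\alpha$, $\Im z\ge\eta$ and $0\le\theta_0<\Theta$. Evaluating the part of the first integral in (7.1) over $[0,\theta_0]$ by Fubini's theorem gives
$$D(z)=\int_{\theta_0}^\Theta e^{-\theta z}\mathcal L\rho(\theta)\,d\theta-\int\frac{e^{\theta_0(y-z)}}{z-y}\,\rho(dy).$$
The first term is at most $Be^{\alpha\theta_0-\theta_0\Re z}$ in modulus, and $\alpha\theta_0\le w(\alpha)+w^*(\theta_0)$. The second is at most $B\eta^{-1}e^{w^*(\theta_0)-\theta_0\Re z}$. Optimizing over $\theta_0$, we obtain
$$|D(z)|\le B\big(e^{w(\alpha)}+\eta^{-1}\big)e^{-w_\Theta(\Re z)} . \tag{7.8}$$

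Thus $\zeta\mapsto D(\alpha+i\eta+\zeta)$ is bounded and continuous on the closed first quadrant and holomorphic inside. The logarithm of its modulus is therefore at most the harmonic average of its boundary values ([12], Chapter II).

The map $\zeta\mapsto\zeta^2$ shows that harmonic measure at $\zeta$ has density
$$\frac{4stx}{\pi|x^2-\zeta^2|^2}$$
on the horizontal edge. For $x\ge1$ this is at least $st\,x^{-3}(1+|\zeta|^2)^{-2}$. Now use (7.8), with $w_\Theta(\alpha+x)\ge w_\Theta(x)$ on this part of the boundary and $w_\Theta\ge0$ elsewhere. □

**LEMMA 4.** *The function $H_v$ is holomorphic and bounded by one, and $|H_v(x)|=|H_v(ix)|=e^{-v(x)}$ for almost all $x>0$. There is an absolute constant $c_*>0$ such that, for $R>0$ and $|\Im z|\le1$,*
$$\Big|\int_0^Re^{zx}H_v(x)\,dx\Big|\le\int_0^Re^{y-v(y)}dy+2R\exp\Big(|z|R-c_*\inf_{[R/2,2R]}v\Big). \tag{7.9}$$

**PROOF.** Substituting $t=y^2$ in (7.3) shows that $-\ln|H_v(\zeta)|$ is the Poisson integral of $t\mapsto v(\sqrt{|t|})$ for the upper half-plane, evaluated at $\zeta^2$. The first assertions follow from Fatou's theorem.

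Seen from any point of modulus $R^2$ in the upper half-plane, the set $\{R^2/4\le|t|\le4R^2\}$ has harmonic measure at least an absolute constant $c_*$. Hence
$$|H_v(\zeta)|\le\exp\Big(-c_*\inf_{[R/2,2R]}v\Big),\qquad|\zeta|=R .$$

Apply Cauchy's theorem to $e^{z\zeta}H_v(\zeta)$ on the quarter disc of radius $R$. This is justified by bounded convergence from narrower sectors. On the imaginary axis we have $|e^{izy}|\le e^y$, which gives the first term in (7.9). The arc gives the second. □

**LEMMA 5.** *Assume (7.2), and let $2\le\Theta\le\infty$ and $\delta\le1/2$. Suppose that $|g|\le\delta n_0$ and that $|\mathcal Lg|\le\delta$ on $\{0\le\Re z\le\Theta,\ |\Im z|\le1\}$. Then*
$$|G*q_t(x)|\le C\delta\,q_t(x),\qquad x\le x_\Theta-C,\quad t\in[T/2,T],$$
*where $C$ depends only on $\sigma$, $T$ and $n_0$.*

**PROOF.** All bounds below are uniform in $t\in[T/2,T]$. Put $\ell=Tn_0/4$, and let $q$ be the probability density with cumulant generating function
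$$\kappa(z)=\tfrac12\sigma^2tz^2+\int(e^{zy}-1)\ell(y)\,dy .$$
The Lévy density of $Y_t$ is at least $\ell$. Hence $q_t$ is the convolution of $q$ with the law of a nonnegative compound Poisson variable shifted by a bounded constant. It therefore suffices to prove $|G*q|\le C\delta q$ on $(-\infty,x_\Theta]$.

By Fubini's theorem,
$$z(z-1)\,\mathcal LG(z)=\mathcal Lg(z)-\mathcal Lg(0)-z\big(\mathcal Lg(1)-\mathcal Lg(0)\big).$$
So $|\mathcal LG(\theta+iu)|\le3\delta$ for $2\le\theta\le\Theta$ and $|u|\le1$. In addition, $|G(y)|\le C\delta e^{-y^{3/2}/2}$, which gives $|\mathcal LG(\theta+iu)|\le\delta e^{C\theta^3}$ for all $u$ and all $\theta\ge2$.

At the point $x=\kappa'(\theta)$, Fourier inversion along the line $\Re z=\theta$ yields
$$\frac{G*q(x)}{q(x)}=\frac{\int\mathcal LG(\theta+iu)\,\phi(u)\,du}{\int\phi(u)\,du},\qquad\phi(u)=e^{\kappa(\theta+iu)-\kappa(\theta)-iu\kappa'(\theta)} . \tag{7.10}$$

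Let $s^2=\kappa''(\theta)$. By (7.2), $ce^\theta\le s^2\le e^{C\theta^3}$. Splitting the integral at $y=4\theta^2$ gives $\int y^3e^{\theta y}\ell(y)\,dy\le C\theta^2s^2$. The exponent in $\phi(u)$ therefore differs from $-s^2u^2/2$ by at most $C\theta^2s^2|u|^3$. It follows that $|\phi(u)|\le e^{-s^2u^2/4}$ for $|u|\le c\theta^{-2}$, and that $\phi(u/s)\to e^{-u^2/2}$ as $\theta\to\infty$.

For $|u|\ge c\theta^{-2}$, use $\int_1^2(1-\cos uy)\,dy\ge c(u^2\wedge1)$ to get
$$|\phi(u)|\le\exp\big(-\sigma^2Tu^2/4-ce^\theta\theta^{-4}\big).$$
Combining these estimates, as $\theta\to\infty$ we have
$$s\int\phi\to\sqrt{2\pi},\qquad s\int|\phi|=O(1),\qquad s\,e^{C\theta^3}\int_{|u|>1}|\phi|\to0 .$$
Hence (7.10) is at most $C\delta$ in modulus for $\theta_0\le\theta\le\Theta$, where $\theta_0$ is a constant. Since $\kappa'(\Theta)\ge x_\Theta$, this covers $\kappa'(\theta_0)\le x\le x_\Theta$.

On $[0,\kappa'(\theta_0)]$ the density $q$ is bounded below, and $|G*q|\le C\|G\|_1\le C\delta$. On $(-\infty,0]$ it is increasing, being a mixture of Gaussian densities with nonnegative means. There $|G*q|\le\|G\|_1\,q\le C\delta q$. □

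The last lemma uses the following special case of the superposition principle of [21]. For bounded Borel $V\ge0$ and Borel $\gamma$ with $0\le\gamma(t,x,y)\le Ce^{-y^{3/2}}$, let
$$\mathcal A_tf(x)=\frac{V(t,x)}2(f''-f')(x)+\int_0^\infty\big[f(x+y)-f(x)-(e^y-1)f'(x)\big]\gamma(t,x,y)\,dy .$$
Suppose a weakly continuous family $(\pi_t)$ of probability measures satisfies
$$\pi_t(f)=\pi_0(f)+\int_0^t\pi_s(\mathcal A_sf)\,ds\qquad\text{for all }f\in C_c^2 .$$
Then the martingale problem for $(\mathcal A_t)$ has a càdlàg solution with marginals $\pi_t$.

**LEMMA 6.** *Assume (7.2) and $|g|\le n_0/2$. Let $\chi:\mathbb R\to[0,1]$ be smooth with bounded derivatives, and put*
$$g_\chi(x,y)=(\partial_y^2+\partial_y)\big[G(y)\chi(x+y)\big],\qquad y>0 .$$
*For $t<T/2$ set $V=\sigma^2$ and $\gamma=n_0+g$. For $t\in[T/2,T]$ set*
$$V(t,x)=\sigma^2-4\big(1-\chi(x)\big)\frac{G*q_t(x)}{q_t(x)},\qquad\gamma(t,x,y)=n_0(y)+g(y)-2g_\chi(x,y).$$
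*Suppose that $|V-\sigma^2|\le\sigma^2/2$ and $0\le\gamma\le2n_0$. Then there is a model $e^{\widetilde Y}$ on $[0,T]$ with $\sigma_t^2=V(t,\widetilde Y_{t-})$ and $\nu_t(dy)=\gamma(t,\widetilde Y_{t-},y)\,dy$, such that $\widetilde Y_T$ has density $q_T$.*

**PROOF.** Let $f\in C_c^2$ and put $\psi_x(y)=f(x+y)-f(x)-(e^y-1)f'(x)$. Then $\psi_x(0)=\psi_x'(0)=0$ and $(\psi_x''-\psi_x')(y)=(f''-f')(x+y)$. Integration by parts gives
$$\int_0^\infty\psi_x(y)\big(g(y)-g_\chi(x,y)\big)dy=\int_0^\infty\big[(1-\chi)(f''-f')\big](x+y)\,G(y)\,dy .$$
Integrating against $q_t(x)\,dx$, we get for $t\ge T/2$
$$2\iint\psi_x(y)\big(g(y)-g_\chi(x,y)\big)\,q_t(x)\,dy\,dx=\int\frac{\sigma^2-V(t,x)}2\,(f''-f')(x)\,q_t(x)\,dx .$$

Now $\gamma$ exceeds the Lévy density $n_0-g$ of $Y$ by exactly $2(g-g_\chi)$. The last identity therefore says that $\mathcal A_tf$ and the generator of $Y$ applied to $f$ have the same integral against $q_t$. For $t<T/2$ the two operators coincide. So the marginals of $Y$ solve the forward equation for $(\mathcal A_t)$, and the superposition principle provides a process $\widetilde Y$ with these marginals.

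By Theorem II.2.42 of [15], $\widetilde Y$ is a semimartingale with the stated characteristics. Since $V\ge\sigma^2/2$, the process $e^{\widetilde Y}$ has the form (2.1). It is the stochastic exponential of a martingale with bounded predictable quadratic variation, and hence a martingale, as in the proof of Lemma 1. □
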